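\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Proof of Mane's conjecture on the nonzero modes of the Poisson distribution of order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poisson distribution of order $k$ is the compound Poisson distribution in which jumps of sizes $1,\dots,k$ each occur at rate $\lambda$. Its mean is $\mu=k(k+1)\lambda/2$. Mane conjectured that every nonzero mode $m$ satisfies $m\ge\lfloor\mu\rfloor-k$. We prove this for all $k\ge2$ and $\lambda>0$. In fact $\mu-m<k$, with exactly one exception: $k=m=2$ and $4/3\le\lambda\le1.34124\dots$. We also show that $\mu-m=3k/8+O(k/\log k)$ for every nonzero mode, uniformly in $\lambda$. The zero mode behaves differently. It persists until $\mu\sim\frac12k\log k$ as $k\to\infty$, which disproves a conjectured linear bound. Finally, for all sufficiently large $k$, we answer a question of Kwon and Philippou by determining which positive integers are never modes.
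\end{abstract}
\end{frontmatter}

\section{Introduction}
Among the compound Poisson distributions studied by Adelson \cite{Adelson}, the following family, due to Philippou, Georghiou and Philippou \cite{PGP}, has equal rates for all its jumps.

\begin{definition}
For an integer $k\ge1$ and $\lambda>0$, the Poisson distribution of order $k$ has the probability mass function (pmf) $f_k(n;\lambda)$ given by
\begin{equation}
\sum_{n\ge0}f_k(n;\lambda)z^n=\exp\{\lambda(z+z^2+\dots+z^k-k)\}.
\end{equation}
A mode is a point at which the pmf attains its global maximum.
\end{definition}

The mean is $\mu=\kappa\lambda$, where $\kappa=k(k+1)/2$. Philippou \cite{Philippou} asked in 1983 for the modes when $k\ge2$. The best published bounds valid for all $k\ge2$ and $\lambda>0$ are those of Georghiou, Philippou and Saghafi \cite{GPS}:
\begin{equation}\label{eq:GPS}
\lfloor\mu\rfloor-\kappa+1\le m\le\lfloor\mu\rfloor .
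\end{equation}
They leave a window of length about $k^2/2$. On numerical evidence, Mane \cite{ManeStructure} conjectured that a nonzero mode satisfies
\begin{equation}\label{eq:conj}
m\ge\lfloor\mu\rfloor-k .
\end{equation}
For $k=2$ this is eq.~\eqref{eq:GPS}. In \cite{ManeProofs}, where it is Conjecture 5.1, Mane derived it from the assumption that the pmf does not increase on $[m,m+k]$. He also observed that this assumption can fail, and proposed a refinement with strict inequality (Conjecture 5.2 there).

Darroch's theorem \cite{Darroch} places the mode of a sum of independent Bernoulli variables within one unit of its mean, and Broadie and Petkova \cite{BP} have treated summands with values in $\{0,\frac12,1\}$. These results rest on polynomials with real zeros and do not cover jumps of sizes $1,\dots,k$ for general $k$. The pmf here need not even be unimodal: four peaks are displayed in \cite{ManeStructure}.

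Our main result, Theorem \ref{thm:main}, proves eq.~\eqref{eq:conj} for all $k\ge2$ and $\lambda>0$. It also settles the refinement. Every nonzero mode satisfies $\mu-m<k$, except when $k=m=2$ and $4/3\le\lambda\le1.34124\dots$. There is little room to spare, since $\mu-m$ can exceed $0.99k$ when $k=3$.

The main result confines the nonzero modes to an interval on which the pmf can be expanded uniformly in $k$. This has three consequences.
\begin{enumerate}
\item Every nonzero mode is within $\frac12+C/\lambda$ of $\mu-3k(k+1)/(8k+4)$, for an absolute constant $C$ (Theorem \ref{thm:location}).
\item As $k\to\infty$, zero ceases to be a mode at $\mu\sim\frac12k\log k$ (Theorem \ref{thm:first}). This disproves Conjecture 7.1 of \cite{ManeDouble}, and replaces the growth law $k^{9/8}$ fitted in \cite{ManeAsymptotic}.
\item For all sufficiently large $k$, the positive integers which are never modes form a single initial interval (Theorem \ref{thm:excluded}). Kwon and Philippou \cite{KP} asked for this set, and the answer was predicted in \cite{ManeDouble} for $k\ge42$. We do not compute our threshold for $k$.
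\end{enumerate}

The proof of the main result uses two classical tools, total positivity \cite{Karlin} and steepest descent \cite{deBruijn}. The first reduces the problem to the single value of $\lambda$ at which $\mu=m+k$. The key observation is that, at this value, the path of steepest descent does not depend on $m$, and its contribution to a suitable difference of probabilities has a definite sign. All decimals in the proofs come from explicit expressions given in the text.

Sec.~\ref{sec:notation} fixes the notation and gives the reduction. Sec.~\ref{sec:ineq} proves the inequalities needed for $m\le2k+2$. Sec.~\ref{sec:pmf} treats $m\ge2k+3$ and derives the uniform expansion. Sec.~\ref{sec:mode} proves the theorems on the mode, and Sec.~\ref{sec:conc} contains closing remarks.

\section{Basic notation and definitions}\label{sec:notation}
Throughout, $k\ge2$ and $\eta=1/(k+1)$. Put $\kappa_i=\sum_{j=1}^kj^i$, so that $\kappa_1=\kappa$. Let $A(z)=z+\dots+z^k$, and let $c_r(n)$ be the coefficient of $z^n$ in $A(z)^r$. As in \cite{KP,ManeProofs} we use the scaled pmf
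\begin{equation}
p_n=p_n(\lambda)=e^{k\lambda}f_k(n;\lambda)=\sum_{r\ge0}c_r(n)\frac{\lambda^r}{r!}.
\end{equation}
We need four standard facts.
\begin{enumerate}
\item We have $np_n=\lambda\sum_{j=1}^kjp_{n-j}$, where $p_n=0$ for $n<0$ \cite{Adelson}.
\item We have $p_1<p_2<\dots<p_k$ (Lemma 1 in \cite{KP}).
\item The sequence $c_r$ is a convolution of uniform sequences. It is therefore log-concave without internal zeros, symmetric about $r(k+1)/2$, and nondecreasing up to that point.
\item For $r\ge1$, inclusion--exclusion gives (compare \cite{KM})
\begin{equation}\label{eq:c}
c_r(n)=\sum_{i\ge0,\ ik<n}(-1)^i\binom ri\binom{n-ik-1}{r-1}.
\end{equation}
\end{enumerate}
For $m>k$ write $\Delta_r=c_r(m+1)-c_r(m)$. Then $\Delta_0=\Delta_1=0$, and for $r\ge2$
\begin{equation}\label{eq:Delta}
\Delta_r=\sum_{i\ge0,\ ik<m}(-1)^i\binom ri\binom{m-ik-1}{r-2}.
\end{equation}
By the third fact, $\Delta_r\ge0$ whenever $r\ge5$ and $m\le2k+2$.

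\begin{definition}
A \emph{truncated mode} is an integer $m\ge1$ which maximizes $p_n$ over $n\ge1$.
\end{definition}
Every nonzero mode is a truncated mode. The first two facts show that a truncated mode satisfies $k\le m\le\max(k,\mu)$.

\begin{lemma}\label{lem:mlr}
If $m<n$, then $p_n(\lambda)/p_m(\lambda)$ is nondecreasing in $\lambda$.
\end{lemma}
\begin{proof}
Log-concavity gives $c_r(m)c_r(n-j)\ge c_r(n)c_r(m-j)$ for $j\ge0$. For $s>r$, multiply by $c_{s-r}(j)$ and sum over $j$. This shows that $d_{rs}=c_r(m)c_s(n)-c_r(n)c_s(m)\ge0$. Hence, for $\lambda<\nu$,
\[
p_m(\lambda)p_n(\nu)-p_n(\lambda)p_m(\nu)=\sum_{r<s}\frac{\lambda^r\nu^s-\lambda^s\nu^r}{r!\,s!}\,d_{rs}\ge0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:reduction}
Suppose that $p_n>p_m$ at $\lambda=(m+k)/\kappa$ for some $n>m$. By Lemma \ref{lem:mlr}, $m$ is then not a truncated mode for any $\lambda$ with $\mu\ge m+k$. We shall find such an $n$ for every $m\ge k$, except when $k=m=2$.
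\end{remark}

\section{Inequalities}\label{sec:ineq}
\subsection{The point $m=k$}
\begin{proposition}\label{prop:k}
Let $k\ge3$, $\lambda=2k/\kappa=4\eta$ and $n=\lceil5k/3\rceil$. Then $p_n>p_k$.
\end{proposition}
\begin{proof}
For $k=3$ we have $p_5-p_3=1/120$. For $k=4$ we have $p_7=2.048\dots$ and $p_4=2.033\dots$.

Let $k\ge5$, so that $\eta\le1/6$. Since $k<n\le2k$, eq.~\eqref{eq:c} gives
\[
\frac{p_n-p_k}{\lambda}=-1+\sum_{i\ge1}\frac{\lambda^i}{(i+1)!}\biggl[\binom{n-1}i-(i+1)\binom{n-k-1}i-\binom{k-1}i\biggr].
\]
The bracket equals $c_{i+1}(n)-c_{i+1}(k)$, which is nonnegative for $i\ge3$. Discard the terms with $i\ge7$, and put $\varepsilon=3n-5k\in\{0,1,2\}$. What remains is the polynomial
\begin{align*}
P_\varepsilon(\eta)=-1+\sum_{i=1}^6\frac{(4/3)^i}{i!\,(i+1)!}\biggl[&\prod_{j=0}^{i-1}\bigl(5-(8-\varepsilon+3j)\eta\bigr)-\prod_{j=0}^{i-1}\bigl(3-(6+3j)\eta\bigr)\\
&-(i+1)\prod_{j=0}^{i-1}\bigl(2-(5-\varepsilon+3j)\eta\bigr)\biggr].
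\end{align*}
Its coefficients, each rounded towards $-\infty$, are as follows.
\[
\begin{array}{c|ccccccc}
\varepsilon&1&\eta&\eta^2&\eta^3&\eta^4&\eta^5&\eta^6\\\hline
0&0.0084&0.243&-2.07&7.22&-16.2&22.0&-13.5\\
1&0.0084&0.253&-1.77&5.66&-11.9&14.9&-8.3\\
2&0.0084&0.264&-2.19&6.14&-10.9&11.7&-5.7
\end{array}
\]
For $0\le\eta\le1/6$, the last two terms in each row have a nonnegative sum, and the two before them sum to at least $3.6\eta^3$. Hence
\[
P_\varepsilon(\eta)\ge0.0084+0.24\eta-2.2\eta^2+3.6\eta^3 .
\]
This cubic is concave on $[0,1/6]$ and positive at both endpoints.
\end{proof}

\subsection{The points $k<m\le2k$}
\begin{proposition}\label{prop:block}
Let $k<m\le2k$ and $\lambda=(m+k)/\kappa$. Then $p_{m+1}>p_m$.
\end{proposition}
\begin{proof}
Write $m=k+1+l$, where $0\le l\le k-1$. We regard $\lambda=(2k+1+l)/\kappa$ and $\Delta_r=\binom{k+l}{r-2}-r\binom l{r-2}$ as functions of $l$. In particular,
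\[
\Delta_2=-1,\qquad\Delta_3=k-2l,\qquad\Delta_4=\tfrac12k(k-1)+(k+\tfrac32)l-\tfrac32l^2 .
\]
Discarding the terms with $r\ge7$ gives $(p_{m+1}-p_m)/\lambda^3\ge S_5(l)+S_6(l)-D(l)$, where
\[
S_r(l)=\frac{\lambda^{r-3}\Delta_r}{r!}\ge0\quad(r=5,6),\qquad D(l)=\frac1{2\lambda}-\frac{\Delta_3}6-\frac{\lambda\Delta_4}{24}.
\]
Put $u=l/(k-1)$.

\emph{Step 1: the term $D$.} It is convex for real $l\in[0,k-1]$, because $1/\lambda$ is convex and $(\lambda\Delta_4)''=-(4k+9l)/\kappa<0$. We have $D(0)<0$, because $k\lambda>3$ at $l=0$. At $l=(k-1)/2$ we have $\lambda\ge5\eta$, $\Delta_3=1$ and $\Delta_4=(k-1)(5k+9)/8$. Hence at that point
\[
-\lambda D\ge(29+10\eta-200\eta^2)/192>0,
\]
since $\eta\le1/3$. So $D(l)<0$ for $u\le\frac12$, which proves the proposition in that range. For $u>\frac12$, convexity gives
\begin{equation}\label{eq:D}
D(l)\le(2u-1)D(k-1).
\end{equation}

\emph{Step 2: the endpoint.} At $l=k-1$ we have $\lambda=6\eta$ and
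\begin{gather*}
\lambda D=\tfrac32(1-2\eta)(1-3\eta),\qquad\lambda S_5=\tfrac9{10}(1-2\eta)(1+\eta-10\eta^2),\\
\lambda S_6=\tfrac34(1-2\eta)(1-3\eta)^2(1+2\eta).
\end{gather*}
Since $1+\eta-10\eta^2>(1-3\eta)(1+4\eta)$, it follows that at $l=k-1$
\begin{equation}\label{eq:top}
S_5\ge S_6,\qquad S_5+S_6>1.1\,D\ge0 .
\end{equation}

\emph{Step 3: moving down from the endpoint.} Let $2\le l\le k-1$ and $r\in\{5,6\}$. The formula for $\Delta_r$ gives
\[
\Delta_r(l-1)\ge\Bigl(1-\frac{r-2}{k+l}\Bigr)\Delta_r(l)\ge\Bigl(1-\frac{r-2}{2l+1}\Bigr)\Delta_r(l).
\]
Also $\lambda(l-1)/\lambda(l)\ge1-1/(3l+3)\ge(l/(l+1))^{1/3}$. Therefore
\begin{align*}
S_5(l-1)&\ge\frac{2l-2}{2l+1}\Bigl(\frac l{l+1}\Bigr)^{2/3}S_5(l)\ge\Bigl(\frac{l-1}l\Bigr)^{13/6}S_5(l),\\
S_6(l-1)&\ge\frac{2l-3}{2l+1}\cdot\frac l{l+1}\,S_6(l)\ge\Bigl(\frac{l-1}l\Bigr)^3S_6(l).
\end{align*}
The first line uses $4l^3\ge(l-1)(2l+1)^2$, and the second reduces to $2l^3-4l^2+1\ge0$. Multiply these bounds and apply eq.~\eqref{eq:top}. For $u>\frac12$ we obtain
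\[
S_5(l)+S_6(l)\ge\tfrac12(u^{13/6}+u^3)\bigl(S_5(k-1)+S_6(k-1)\bigr)>1.1\,u^{8/3}D(k-1).
\]
The maximum of $(2u-1)u^{-8/3}$ is at $u=4/5$ and is less than $1.09$. By eq.~\eqref{eq:D}, $S_5(l)+S_6(l)>D(l)$.
\end{proof}

\subsection{The points $m=2k+1$ and $m=2k+2$}
\begin{proposition}\label{prop:two}
Let $m\in\{2k+1,2k+2\}$ and $\lambda=(m+k)/\kappa$. Then $p_{m+1}>p_m$.
\end{proposition}
\begin{proof}
By eq.~\eqref{eq:Delta}, $\Delta_2=0$ and the next four differences are
\[
\begin{array}{c|cccc}
m&\Delta_3&\Delta_4&2\Delta_5&12\Delta_6\\\hline
2k+1&-k&k&k(k-1)(k+2)&k(k-1)(5k^2-k-12)\\
2k+2&1-k&-k&k(k^2+1)&k(k-1)(5k^2+3k+4)
\end{array}
\]
Discard the terms with $r\ge7$. In the two cases, $1080k^2(k+1)^3(p_{m+1}-p_m)/\lambda^3$ is then bounded below by
\begin{gather*}
117k^6+135k^5-252k^4-148k^3+75k^2+61k+12,\\
117k^6-36k^5-171k^4+94k^3+92k^2-64k-32,
\end{gather*}
respectively. Both are positive for $k\ge2$.
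\end{proof}

\section{Probability mass function}\label{sec:pmf}
\subsection{The path of steepest descent}
For $0\le\theta<\pi/k$ and real $t$, put
\[
w(x)=-\log\frac{\sin x}x=\sum_{i\ge1}\frac{\zeta(2i)}{i}\Bigl(\frac x\pi\Bigr)^{2i},\qquad E_j=e^{jt-w(j\theta)}\quad(0\le j\le k).
\]
The sum $\sum_{j=1}^kjE_j$ has a positive $t$-derivative, tends to infinity with $t$, and is at most $\kappa$ at $t=0$. So the equation
\begin{equation}\label{eq:path}
\sum_{j=1}^kjE_j=\kappa,\qquad\text{which for $\theta>0$ reads}\qquad\sum_{j=1}^ke^{jt}\sin j\theta=\kappa\theta,
\end{equation}
defines a smooth function $t=t(\theta)\ge0$ with $t(0)=0$. Along this path define
\[
\bar E=\frac1{k-1}\sum_{j=1}^{k-1}E_j,\qquad\Phi(\theta)=\theta(\bar E-E_k),\qquad y(\theta)=\sum_{j=1}^k(1+jt-e^{jt}\cos j\theta).
\]

\begin{lemma}\label{lem:path}
On $[0,\pi/k)$ the function $y$ is increasing and $\Phi(\theta)\ge0.29\,k^2\theta^3/6$. On $[0,\pi/(2k)]$ we have $y(\theta)\le1.173\,\kappa_2\theta^2/2$.
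\end{lemma}
\begin{proof}
Let $g(s)=A(e^s)-\kappa s$. On the path $s=t(\theta)+i\theta$ we have $g(s)=k-y(\theta)$, so $g'(s)(t'+i)=-y'$. Hence for $\theta>0$
\[
y'=(1+t'^2)\Im g'(s)=(1+t'^2)\sum_{j=1}^kje^{jt}\sin j\theta>0 .
\]

Next, $\log E_j$ is concave in $j$ and vanishes at $j=0$. So $E_j-1$ changes sign at most once on $1\le j\le k$, from positive to negative. Together with $\sum j(E_j-1)=0$, this gives $E_k\le1$ and $\sum_{j=1}^k(E_j-1)\ge0$. Therefore $\bar E\ge1$.

The series for $w$ shows that $w(j\theta)\le(j/k)^2w(k\theta)$. Jensen's inequality, applied to eq.~\eqref{eq:path}, gives $\sum j\log E_j\le0$. Hence
\begin{equation}\label{eq:t}
kt\le\beta\,w(k\theta),\qquad\beta=\frac{\kappa_3}{k\kappa_2}=\frac{3(k+1)}{2(2k+1)}\le\frac9{10}.
\end{equation}
A second application of Jensen's inequality gives
\[
\log\frac{\bar E}{E_k}\ge\Bigl(1-\frac{2k-1}{6k}-\frac\beta2\Bigr)w(k\theta)=\frac1{24}\Bigl(7-\frac{k-4}{k(2k+1)}\Bigr)w(k\theta)\ge c\,w(k\theta),
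\]
where $c=0.29$. Since $(c\pi^2/6)^2<c$, a termwise comparison of power series gives $c\,w(x)\ge-\log(1-cx^2/6)$ for $0\le x<\pi$. Thus
\[
\bar E-E_k\ge1-e^{-c\,w(k\theta)}\ge ck^2\theta^2/6 .
\]

Finally let $k\theta\le\pi/2$. As $w(x)/x$ is increasing, eq.~\eqref{eq:t} gives $t\le\tau\theta$ with $\tau=0.26>0.9\,w(\pi/2)/(\pi/2)$. For $b=j\theta\le\pi/2$,
\[
1+jt-e^{jt}\cos b\le(1+jt)(1-\cos b)\le\frac{b^2}2\cdot\frac{1+\tau b}{1+b^2/12}.
\]
Here we used $1-\cos b=\frac12b^2e^{-2w(b/2)}$ and $2w(b/2)\ge b^2/12$. The last fraction is at most $(1+\sqrt{1+12\tau^2})/2<1.173$. Summing over $j$ completes the proof.
\end{proof}

\subsection{The points $m\ge2k+3$}
\begin{proposition}\label{prop:contour}
Let $m\ge2k+3$ and $\lambda=(m+k)/\kappa$. Then
\[
\frac{p_{m+1}+\dots+p_{m+k-1}}{k-1}>p_m .
\]
\end{proposition}
\begin{proof}
Put $n=m+k$, $K=k+\frac12$, $\Lambda=K\lambda$ and $\delta=\Lambda-6$. Since $\lambda\ge6/k$, we have $\delta\ge3/k$. Define
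\[
B(s)=A(e^s)+\frac12=\frac{e^{Ks}-\cosh(s/2)}{2\sinh(s/2)},\qquad M(s)=\frac1{k-1}\sum_{j=1}^{k-1}e^{js}-e^{ks}.
\]
By Fourier inversion, the quantity which must be shown to be positive is
\begin{equation}\label{eq:I}
I=Ke^{\lambda/2}\Bigl(\frac1{k-1}\sum_{i=1}^{k-1}p_{m+i}-p_m\Bigr)=\frac K\pi\Im\int_0^{i\pi}M(s)e^{\lambda B(s)-ns}\,ds .
\end{equation}
The integrand is entire. We integrate along four pieces, and write $I=I_0+I_1+I_2+I_3$ accordingly:
\begin{itemize}
\item $\Gamma_0$, the path $t(\theta)+i\theta$ for $0\le\theta\le\pi/K$;
\item $\Gamma_1$, the horizontal segment from the end of $\Gamma_0$ to $i\pi/K$;
\item $\Gamma_2=[i\pi/K,\,2i\pi/K]$;
\item $\Gamma_3=[2i\pi/K,\,i\pi]$.
\end{itemize}
For $s=t+i\theta$ with $t\ge0$ we have $|M(s)e^{-ns}|\le2e^{-mt}$. Also $\Re B(i\theta)=\sin K\theta/(2\sin(\theta/2))$. We shall use
\begin{equation}\label{eq:v}
v:=\frac1{2K\sin(\pi/K)}\le\frac1{2\pi}+\frac1{3K^2}<\frac14 .
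\end{equation}
This holds because $K\ge5/2$, and $(\csc x-1/x)/x$ is increasing and less than $0.21$ at $x=2\pi/5$.

\emph{Step 1: the main term.} On $\Gamma_0$ the exponent $\lambda B(s)-ns=\Lambda-\lambda y(\theta)$ is real, and $\Im(M(s)\,ds)=d\Phi$. Hence
\[
I_0=\frac{Ke^\Lambda}\pi\int_0^{\pi/K}e^{-\lambda y}\,d\Phi .
\]
Since $y$ is increasing, integration by parts shows that replacing $\Phi$ by its lower bound from Lemma \ref{lem:path} does not increase this integral. After doing so, restrict to $\theta\le\pi/(2k)$. There $\lambda y\le1.173\,\alpha(k\theta)^2$, with $\alpha=\Lambda(k+1)/(6k)\ge1$. Substituting $x=\sqrt\alpha\,k\theta$ gives
\[
I_0\ge\frac{0.29\,Ke^\Lambda}{2\pi k\,\alpha^{3/2}}\,J,\qquad J=\int_0^{\pi/2}x^2e^{-1.173x^2}dx=0.3061\dots.
\]
Now $K^2\ge k(k+1)$, $(6/\Lambda)^{3/2}\ge e^{-\delta/4}$ and $0.29Je^6/(2\pi)>5.69$. Therefore
\begin{equation}\label{eq:I0}
I_0\ge5.69\,\frac k{k+1}\,e^{3\delta/4}.
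\end{equation}

\emph{Step 2: the piece $\Gamma_2$.} Here $\Re\lambda B\le-(3/\pi)|\sin K\theta|$. By convexity of the exponential, $|e^{\lambda B}|\le1-(1-e^{-3/\pi})|\sin K\theta|$. Hence
\begin{equation}\label{eq:I2}
|I_2|\le2-\frac4\pi(1-e^{-3/\pi})<1.22 .
\end{equation}

\emph{Step 3: the horizontal pieces.} Put $x=m/K\ge2+2/K$. On $\Gamma_1$ we have $e^{Ks}=-e^{Kt}$, while $1/\sinh(s/2)$ and $\coth(s/2)$ have nonnegative real parts. So $\Re B\le0$ and $|I_1|\le2/(\pi x)$.

Write $I_3=I_3'+I_3''$, by splitting $e^{\lambda B}$ into $1+\lambda B$ and $e^{\lambda B}-1-\lambda B$. The integrand of $I_3'$ is a real linear combination of the functions $e^{-js}$ with integers $j\ge m-k>0$. We may thus replace $\Gamma_3$ by the two horizontal half-lines running to the right from its endpoints. The half-line from $i\pi$ gives a real integral and contributes nothing. On the other one, $s=t+2i\pi/K$ and
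\[
B=\frac{e^{Kt}-1}{2\sinh(s/2)}-\frac12\tanh\frac s4,\qquad\Bigl|\sinh\frac s2\Bigr|\ge\sin\frac\pi K,\qquad\Bigl|\tanh\frac s4\Bigr|\le1 .
\]
So $|1+\lambda B|\le1+\Lambda/(2K)+\Lambda v(e^{Kt}-1)$. Integrating, and using $6v\le1+2/K$,
\begin{equation}\label{eq:I1}
|I_1|+|I_3'|\le\frac2\pi\cdot\frac\Lambda6\Bigl(\frac{2+3/K}x+\frac{6v}{x(x-1)}\Bigr)\le\frac3\pi\cdot\frac\Lambda6<0.96\,e^{\delta/6}.
\end{equation}

\emph{Step 4: the remainder on $\Gamma_3$.} Let $G(a)=\int_0^1(1-u)e^{au}du=(e^a-1-a)/a^2$. On $\Gamma_3$ we have $\Re\lambda B\le\Lambda v$, so
\[
|e^{\lambda B}-1-\lambda B|\le\lambda^2|B|^2G(\Lambda v),\qquad|M|\le1+\frac{2Kv}{k-1}.
\]
Moreover
\[
|B(i\theta)|^2=\frac1{2\sin^2(\theta/2)}-\frac14-\frac12V(\theta)\cos K\theta,\qquad V(\theta)=\cot\frac\theta2\csc\frac\theta2 .
\]
The function $V$ is convex and decreasing on $(0,\pi]$, with $V(\pi)=0$. Hence
\[
\int_{2\pi/K}^\pi V\cos K\theta\,d\theta=\frac1K\int_{2\pi/K}^\pi(-V')\sin K\theta\,d\theta\ge0,
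\]
because $-V'$ is nonnegative and nonincreasing. Using $\cot u\le1/u-u/3$ and $K\ge5/2$, we find
\[
\int_{2\pi/K}^\pi|B|^2d\theta\le\cot\frac\pi K-\frac\pi4+\frac\pi{2K}\le\frac K\pi\Bigl(1-\frac3{2K}\Bigr)\Bigl(1-\frac3{4K}\Bigr).
\]
Since $k-1=K-\frac32$, these bounds combine to give
\[
|I_3''|\le\frac{\Lambda^2}{\pi^2}\,G(\Lambda v)\Bigl(1-\frac3{4K}\Bigr)\Bigl(1+2v-\frac3{2K}\Bigr).
\]
We bound the factors using eq.~\eqref{eq:v}, $K\ge5/2$ and $0\le G'\le G$:
\begin{gather*}
\Lambda^2\le36e^{\delta/3},\qquad G(\Lambda v)\le G(3/\pi)\,e^{2/K^2+\delta/4},\qquad\Bigl(1-\frac3{4K}\Bigr)e^{2/K^2}\le1,\\
1+2v-\frac3{2K}\le\Bigl(1+\frac1\pi\Bigr)\frac k{k+1}.
\end{gather*}
As $4(e^{3/\pi}-1-3/\pi)(1+1/\pi)<3.40$, we obtain
\begin{equation}\label{eq:I3}
|I_3''|\le3.40\,\frac k{k+1}\,e^{7\delta/12}.
\end{equation}

\emph{Step 5: comparison.} Because $\delta\ge3/k$, we have $1\le\frac k{k+1}e^{\delta/3}$. By eqs.~\eqref{eq:I2}--\eqref{eq:I3},
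\[
|I_1|+|I_2|+|I_3|\le(1.22+0.96+3.40)\frac k{k+1}e^{3\delta/4}=5.58\,\frac k{k+1}e^{3\delta/4}.
\]
This is less than the bound in eq.~\eqref{eq:I0}, so $I>0$.
\end{proof}

\subsection{An expansion which is uniform in $k$}
Put
\[
L=k\lambda,\qquad\sigma^2=\kappa_2\lambda,\qquad\gamma_k=\frac{\kappa_3}{2\kappa_2}=\frac{3k(k+1)}{4(2k+1)}.
\]
Then $Lk^2/3\le\sigma^2\le Lk^2$. All implied constants below are absolute.

\begin{proposition}\label{prop:expansion}
For $k\ge2$ and $L\ge10$ there is a smooth real function $F$ such that $f_k(n;\lambda)=F(n-\mu)$ for all integers $n$ with $|n-\mu|\le2k$, and such that for $|a|\le2k$
\begin{align*}
\sqrt{2\pi}\,\sigma F(a)&=1+O(1/L),\\
\sqrt{2\pi}\,\sigma^3F'(a)&=-a-\gamma_k+O(k/L),\\
\sqrt{2\pi}\,\sigma^3F''(a)&=-1+O(1/L).
\end{align*}
\end{proposition}
\begin{proof}
Write $A=A(e^{i\theta})$ and $\varphi=e^{\lambda A-L}$, and set
\[
\tilde\varphi=\varphi-e^{-L}\sum_{r=0}^3\frac{(\lambda A)^r}{r!},\qquad F(a)=\frac1{2\pi}\int_{-\pi}^\pi\tilde\varphi\,e^{-i(\mu+a)\theta}d\theta .
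\]
The subtracted terms have degree at most $3k<\mu-2k$ in $e^{i\theta}$. So $F$ interpolates the pmf as stated.

The function $|A|=|\sin(k\theta/2)/\sin(\theta/2)|$ decreases on $[0,2\pi/k]$ and is at most $\pi/|\theta|$. Hence $|A|\le qk$ for $1/k\le|\theta|\le\pi$, where $q=\cos\frac14$. In this range
\[
|\tilde\varphi|\le e^{-L}(\lambda|A|)^4e^{qL}=O\bigl(L^4e^{-(1-q)L}(k\theta)^{-4}\bigr).
\]
For $j\le2$, its contribution to $F^{(j)}$ is therefore $O(k^{-j-1}e^{-cL})$ for some absolute $c>0$. The same bound holds for the subtracted terms on $|\theta|\le1/k$.

On $|\theta|\le1/k$, put $\xi=\sigma\theta$ and write $\varphi e^{-i(\mu+a)\theta}=|\varphi|e^{-i\psi}$. Taylor's formula gives
\begin{gather*}
|\varphi|=e^{-\xi^2/2}+O(L^{-1}\xi^4e^{-\xi^2/3}),\qquad\psi=O\bigl(L^{-1/2}(|\xi|+|\xi|^3)\bigr),\\
\psi=a\theta+\lambda\kappa_3\theta^3/6+O(L^{-3/2}|\xi|^5).
\end{gather*}
By parity, the integrands for $F$, $F'$ and $F''$ reduce to $|\varphi|\cos\psi$, $-\theta|\varphi|\sin\psi$ and $-\theta^2|\varphi|\cos\psi$. Insert $\cos\psi=1+O(\psi^2)$ and $\sin\psi=\psi+O(|\psi|^3)$. The Gaussian integrals can be extended to the whole line with an error exponentially small in $L$. Evaluating them gives the three formulas; in the second, $\lambda\kappa_3/(2\sigma^2)=\gamma_k$ and $\sigma L^{-3/2}\le k/L$.
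\end{proof}

\section{Mode}\label{sec:mode}
\subsection{Mane's conjecture}
Let $\lambda_*=1.34124\dots$ be the positive root of $\lambda^3+12\lambda^2=24$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\lambda>0$. Let $m$ be a nonzero mode of the Poisson distribution of order $k$, or more generally a truncated mode. Then
\begin{equation}\label{eq:main}
\mu-m<k,
\end{equation}
unless $k=m=2$ and $4/3\le\lambda\le\lambda_*$. Throughout this exceptional range $2$ is a mode, and $2\le\mu-m<2.024$. In all cases,
\[
m\ge\lfloor\mu\rfloor-k .
\]
\end{theorem}
\begin{proof}
We know that $m\ge k$. Unless $k=m=2$, one of Props.~\ref{prop:k}, \ref{prop:block}, \ref{prop:two} and \ref{prop:contour} provides $n>m$ with $p_n>p_m$ at $\lambda=(m+k)/\kappa$. Remark \ref{rem:reduction} then gives eq.~\eqref{eq:main}.

Let $k=m=2$. Then eq.~\eqref{eq:main} is equivalent to $\lambda<4/3$. We have
\[
p_2=\lambda+\frac{\lambda^2}2,\qquad p_3=\lambda^2+\frac{\lambda^3}6,\qquad p_4=\frac{\lambda^2}2+\frac{\lambda^3}2+\frac{\lambda^4}{24},
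\]
so $p_2\ge p_4$ exactly when $\lambda\le\lambda_*$. For $4/3\le\lambda\le\lambda_*$ we have $4\le\mu<4.024$, so no mode exceeds $4$. In this range $p_2$ also exceeds $p_0$, $p_1$ and $p_3$. Hence $2$ is a mode, and $\lfloor\mu\rfloor-k=2$.
\end{proof}

\begin{remark}
Eq.~\eqref{eq:main} implies $m>\lfloor\mu\rfloor-k$. So Conjecture 5.2 of \cite{ManeProofs} holds for every $k\ge3$. For $k=2$ it fails precisely when $4/3\le\lambda<\lambda_*$, where $2$ is the unique mode and equality holds in eq.~\eqref{eq:conj}. The two ends of this interval are the examples plotted in \cite{ManeProofs}.
\end{remark}

\begin{remark}
Take $k=3$ and $\lambda=0.996$. Then $\mu=5.976$, $p_3=2.1526\dots$, $p_4=2.023\dots$ and $p_5=2.1522\dots$. The mode is $3$, and $\mu-m=0.992k$.
\end{remark}

\subsection{Location of the nonzero modes}
\begin{theorem}\label{thm:location}
There are absolute constants $C$ and $L_0$ such that the following hold for all $k\ge2$ and $\lambda>0$.
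\begin{enumerate}
\item Every nonzero mode $m$ satisfies
\begin{equation}\label{eq:location}
|\mu-m-\gamma_k|\le\frac12+\frac C\lambda .
\end{equation}
Moreover $\mu-m=3k/8+O(k/\log k)$, uniformly in $\lambda$.
\item If $k\lambda\ge L_0$, the pmf is strictly concave on the integers in $[\mu-2k,\mu+2k]$. There is then either one truncated mode, or two consecutive ones.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $L_0\ge10$ so that $F''<0$ in Prop.~\ref{prop:expansion} whenever $L\ge L_0$. For such $L$, Theorem \ref{thm:main} puts every truncated mode in $(\mu-k,\mu]$. This proves the second assertion.

For $L\ge L_0$ and $n\in\{m-1,m\}$, integration of $F'$ gives
\[
\sqrt{2\pi}\,\sigma^3\bigl(f_k(n+1;\lambda)-f_k(n;\lambda)\bigr)=\mu-\gamma_k-n-\tfrac12+O(1/\lambda).
\]
The left side is nonnegative for $n=m-1$ and nonpositive for $n=m$. This proves eq.~\eqref{eq:location}. For $L<L_0$, eq.~\eqref{eq:GPS} and Theorem \ref{thm:main} give $0\le\mu-m<k+1$. Since $1/\lambda>k/L_0$, eq.~\eqref{eq:location} again holds if $C$ is large enough.

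Finally, $c_r(n)\le k^{r-1}$ for $r\ge1$, so
\begin{equation}\label{eq:crude}
p_n\le e^{k\lambda}/k\qquad(n\ge1).
\end{equation}
A nonzero mode has $p_m\ge p_0=1$, so $1/\lambda\le k/\log k$. As $\gamma_k=3k/8+O(1)$, the remaining claim follows.
\end{proof}

\begin{remark}
The shift $\gamma_k$ is the third cumulant divided by twice the variance. For a fixed law of the summands this limit is classical \cite{Haldane,Hall}, and it agrees with the constant found numerically in \cite{ManeAsymptotic}. Theorem \ref{thm:location} supplies uniformity in both $k$ and $\lambda$. It also shows that the monotonicity assumption of \cite{ManeProofs} holds whenever $k\lambda\ge L_0$.
\end{remark}

\subsection{The first double mode}
The function $Q(\lambda)=\max_{n\ge1}p_n(\lambda)$ is continuous and strictly increasing, from $0$ to $\infty$. Let $\hat\lambda_k$ solve $Q(\hat\lambda_k)=1$. Then zero is a mode exactly when $\lambda\le\hat\lambda_k$, and it is the only mode when $\lambda<\hat\lambda_k$. Let $\hat m_k$ be the least nonzero mode at $\lambda=\hat\lambda_k$.

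\begin{theorem}\label{thm:first}
As $k\to\infty$,
\begin{align}
k\hat\lambda_k&=\log k+\tfrac12\log\log k+\tfrac12\log(2\pi/3)+o(1),\label{eq:first}\\
\hat m_k&=\tfrac12k\bigl(k\hat\lambda_k-\tfrac34+o(1)\bigr).\label{eq:firstm}
\end{align}
The maximum of $\mu-m$, over all $\lambda>0$ and all modes including zero, is asymptotic to $\frac12k\log k$.
\end{theorem}
\begin{proof}
Take $\lambda=\hat\lambda_k$. By eq.~\eqref{eq:crude}, $L\ge\log k$. For large $k$, Theorem \ref{thm:main} allows us to apply Prop.~\ref{prop:expansion} at $n=\hat m_k$. Since $p_{\hat m_k}=1$, it gives
\[
e^L=\sqrt{2\pi}\,\sigma\,(1+o(1))=k\sqrt{2\pi L/3}\,(1+o(1)).
\]
Taking logarithms shows first that $L\sim\log k$, and then gives eq.~\eqref{eq:first}. Eq.~\eqref{eq:firstm} follows from Theorem \ref{thm:location}. The largest value of $\mu-m$ with $m=0$ is $\kappa\hat\lambda_k\sim\frac12k\log k$, whereas nonzero modes have $\mu-m<k+1$.
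\end{proof}

\begin{remark}
Conjecture 7.1 of \cite{ManeDouble} asks for constants $c_0,c_1$ such that $m\ge\lfloor\mu\rfloor-c_0-c_1k$ for all modes and all $k\ge2$. Theorem \ref{thm:first} shows that no such constants exist. The restriction to nonzero modes in eq.~\eqref{eq:conj} is thus essential.
\end{remark}

\subsection{Integers which are never modes}
\begin{theorem}\label{thm:excluded}
There is an absolute constant $k_0$ such that, for $k\ge k_0$, a positive integer $n$ is a mode for some $\lambda>0$ if and only if $n\ge\hat m_k$.
\end{theorem}
\begin{proof}
Let $1\le n<\hat m_k$. Then $p_n<p_{\hat m_k}$ at $\hat\lambda_k$. By Lemma \ref{lem:mlr} the same holds for all larger $\lambda$. For smaller $\lambda$ the only mode is zero. So $n$ is never a mode.

Now let $k\ge e^{L_0}$. Then $k\lambda\ge L_0$ on $[\hat\lambda_k,\infty)$, and on this interval the nonzero modes are the truncated modes. Suppose that some $n>\hat m_k$ is never a mode. Let $U_-$ be the set of $\lambda\ge\hat\lambda_k$ with a truncated mode less than $n$, and let $U_+$ be the set with a truncated mode greater than $n$.

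These sets cover $[\hat\lambda_k,\infty)$. They are closed, because the $p_j$ are continuous and the truncated modes are locally bounded. They are disjoint by the second part of Theorem \ref{thm:location}. The first contains $\hat\lambda_k$, and the second contains all large $\lambda$ by Theorem \ref{thm:main}. This contradicts the connectedness of the interval.
\end{proof}

\section{Conclusion}\label{sec:conc}
Mane's bound $m\ge\lfloor\mu\rfloor-k$ holds for every nonzero mode, every $k\ge2$ and every $\lambda>0$. Its strict form fails only on one short interval of rates at $k=2$. For large $k$, zero is a mode until $\mu$ reaches about $\frac12k\log k$. The mode then jumps to about $\mu-3k/8$ and afterwards passes through every larger integer.

The constants $C$, $L_0$ and $k_0$ were not computed. The calculations in \cite{ManeDouble} indicate that Theorem \ref{thm:excluded} holds with $k_0=42$, and that value is not proved here.

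\end{document}
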